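# Maximal solution sets for upper semicontinuous quasiconvex programming: negligible boundaries and polynomial densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa proved that the Greenberg-Pierskalla subdifferential of an essentially quasiconvex function is invariant on the relative interior of a solution set. Their theory does not tell whether a given solution is likely to be a relative interior point. It also has no counterpart of the constancy of the length of the gradient in convex programming.

We treat both questions for a real-valued upper semicontinuous quasiconvex function on an open convex subset of $\mathbb R^n$, away from the countably many levels which contain local minimizers. There, almost every point belongs to a largest solution set and lies in its relative interior. Lebesgue measure disintegrates along these sets with polynomial densities: on almost every such set of codimension $d$, the density has degree at most $d$ and a concave $d$-th root. Both bounds are sharp, and no differentiability is assumed. Theorems of Larman and of Caravenna and Daneri on convex bodies and convex functions are special cases. As an application, let $f$ be continuous and essentially quasiconvex on $\mathbb R^n$, and let $C$ be closed and convex. For almost every $(A,b)$, a minimizer of $f$ subject to $Ax-b\in C$ which is not an unconstrained minimizer is unique, is strictly complementary, and satisfies a quadratic separation inequality.

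**Keywords** quasiconvex programming · solution set · Greenberg-Pierskalla subdifferential · disintegration · strict complementarity

## 1 Introduction

In convex programming, solution sets are rigid. Mangasarian [14] showed that the gradient of a differentiable convex objective is the same at all solutions. The way in which such sets fill space is also restricted. Larman [13] proved the conjecture of Klee and Martin that the relative boundaries of the faces of a convex body have surface measure zero. Caravenna and Daneri [5] proved that the conditional measures of Lebesgue measure on the faces of a convex function are absolutely continuous. Neither fact holds for general families of disjoint convex sets: the endpoints, or the midpoints, of disjoint segments in $\mathbb R^3$ can fill a set of positive volume, see [1, 12].

In quasiconvex programming, Suzuki and Kuroiwa [23] established the invariance of the Greenberg-Pierskalla subdifferential [8] for essentially quasiconvex objectives. They used it to describe the solution set by one of its relative interior points. Other classes of quasiconvex objectives were treated in [10, 24]. Two questions are left by [23]. First, are relative interior points typical? Second, the Greenberg-Pierskalla subdifferential is a cone, and it is observed in [23, Section 5] that the lengths of subgradients at different solutions cannot be compared by means of it. What quantitative law takes the place of Mangasarian's theorem?

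In this paper, we answer these questions for the maximal solution sets of an upper semicontinuous (usc) quasiconvex function, outside the levels which contain local minimizers. Theorem 5 shows that their relative boundaries are negligible, and that volume is distributed along almost every one of them according to a polynomial with a concave root. The statement depends only on the level sets. In particular, it applies where the gradient vanishes or does not exist. For continuous essentially quasiconvex objectives, we deduce in Theorem 6 a strict form of the optimality condition of [23], valid for almost every affine preimage of an arbitrary closed convex set.

Section 2 fixes notation and recalls earlier results. Section 3 proves two volume theorems for maps which are ordered by hyperplanes. Section 4 contains the main theorem, and Section 5 its application to generic programs. Section 6 discusses the relation to earlier work.

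## 2 Preliminaries

We write $|E|$ for Lebesgue measure, $\mathcal H^k$ for $k$-dimensional Hausdorff measure, and $\mathbb S^{n-1}$ for the unit sphere. The closure, the relative interior and the normal cone at $x$ of a convex set $D$ are $\operatorname{cl}D$, $\operatorname{ri}D$ and $N_D(x)$. The boundary of a convex set is null. The Brunn-Minkowski inequality states that $|E+E'|^{1/d}\ge |E|^{1/d}+|E'|^{1/d}$ for nonempty compact $E,E'\subset\mathbb R^d$.

We use three facts from [11, Theorems 15.1, 18.18 and 21.10]. Injective Borel images of Borel sets are Borel. A Borel set with $\sigma$-compact sections has a Borel projection and a Borel selection. Every projection of a Borel set is Lebesgue measurable.

Let $X\subset\mathbb R^n$ be open and convex, and let $f:X\to\mathbb R$ be usc and quasiconvex. The sets
$$U_t=\{x\in X\mid f(x)<t\},\qquad K_t=\{x\in X\mid f(x)\le t\}$$
are convex, and $U_t$ is open. The function is *essentially quasiconvex* if, in addition, all its local minimizers are global. The Greenberg-Pierskalla subdifferential is
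$$\partial^{GP}f(x)=\{v\in\mathbb R^n\mid \langle v,y-x\rangle<0\ \text{ for all }y\in U_{f(x)}\}.$$
For a convex set $F\subset X$, let $S$ be the solution set of
$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in F.$$

**Theorem 1** [23] *Let $f$ be usc and essentially quasiconvex on $\mathbb R^n$.*

(i) *A point $x\in F$ belongs to $S$ if and only if $0\in\partial^{GP}f(x)+N_F(x)$.*

(ii) *If $x_0\in\operatorname{ri}S$ and $x\in S$, then $\partial^{GP}f(x_0)\subset\partial^{GP}f(x)$.*

**Theorem 2** (i) [13] *The union of the relative boundaries of the proper exposed faces of a convex body in $\mathbb R^n$ is $\mathcal H^{n-1}$-null.*

(ii) [5] *Let $g:\mathbb R^n\to\mathbb R$ be convex, and disintegrate Lebesgue measure along the sets $\{y\mid\nabla g(x)\in\partial g(y)\}$. Almost every conditional measure is equivalent to the Hausdorff measure of the corresponding dimension on its set.*

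The value of $f$ at a local minimizer is its infimum over a ball with rational center and radius, so there are only countably many such values. Let $\Omega$ be the set of $x\in X$ for which $f(x)$ is not one of them. Since the boundary of each level set is null, $f$ is constant near almost every point of $X\setminus\Omega$. If $f$ is essentially quasiconvex, then $\Omega$ is the complement of the set of global minimizers.

For $x\in\Omega$ and $t=f(x)$, we have
$$K_t\subset\operatorname{cl}U_t,\qquad \partial^{GP}f(x)=N_{\operatorname{cl}U_t}(x)\setminus\{0\}\neq\emptyset. \tag{1}$$
Let $\Omega_0$ be the set of $x\in\Omega$ for which $\partial^{GP}f(x)$ contains exactly one unit vector, denoted by $\nu(x)$. For $x\in\Omega_0$, put
$$\pi(x)=(f(x),\nu(x)),\qquad S(x)=\{y\in X\mid f(y)=f(x),\ \langle\nu(x),y-x\rangle=0\}.$$
We call $S(x)$ the *maximal solution set* through $x$. The name is justified by Lemma 2 (i) below.

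The first lemma is essentially known, see [4, Lemma 2.7].

**Lemma 1** *Let $\mathcal C$ be a family of convex subsets of $\mathbb R^d$, totally ordered by inclusion. For almost every $x$, and every $D\in\mathcal C$ containing $x$, the cone $N_D(x)$ contains at most one unit vector.*

*Proof* Suppose that $u\ne u'$ are unit vectors in $N_D(x)$. The inequalities $\langle u,e\rangle>0>\langle u',e\rangle$ hold for $e=u-u'$, and hence on an open ball $W$ with rational center and radius. Thus $D$ misses $x+W'$, where $W'=\{se\mid s\ne0,\ e\in W\}$ is open and symmetric.

Fix $W$, and let $E$ be the set of points $x$ obtained with this $W$. Since $\mathcal C$ is totally ordered, $x'-x\notin W'$ for all $x,x'\in E$. The same holds on $\operatorname{cl}E$. Hence $\operatorname{cl}E$ meets each line parallel to the center of $W$ at most once, and it is null by Fubini's theorem. ∎

**Lemma 2** *The set $\Omega\setminus\Omega_0$ is null. For $x\in\Omega_0$ and $t=f(x)$, the following statements hold:*

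(i) *If $x$ solves $(P)$, then $S=F\cap S(x)$. For $F=\{y\in X\mid\langle\nu(x),y-x\rangle\ge0\}$, we have $S=S(x)$.*

(ii) *$S(x)$ is convex, depends only on $\pi(x)$, and has closure $\Phi=\{y\in\operatorname{cl}U_t\mid\langle\nu(x),y-x\rangle=0\}$.*

(iii) *$\operatorname{ri}S(x)\subset\pi^{-1}(\pi(x))\subset S(x)$.*

(iv) *If $y\in\Omega_0$, $f(y)\le f(x)$ and $\pi(y)\neq\pi(x)$, then $\langle\nu(x),y-x\rangle<0$.*

*Proof* The first assertion follows from (1) and Lemma 1.

(i) Separating $F$ from $U_t$ gives $\langle\nu(x),y-x\rangle\ge0$ on $F$. The reverse inequality holds on $K_t$ by (1). Both assertions follow.

(ii) The supporting hyperplane of $\operatorname{cl}U_t$ with outer normal $\nu(x)$ misses $U_t$, so $S(x)$ is its intersection with $K_t$. In particular $S(x)\subset\Phi$. For $s>t$, the open convex set $U_s$ contains $x$, and its closure contains $\Phi$. Hence $\operatorname{ri}\Phi\subset U_s$ for all $s>t$, which gives $\operatorname{ri}\Phi\subset S(x)$.

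(iii) As in Theorem 1 (ii), a normal of $\operatorname{cl}U_t$ at a point of $\operatorname{ri}\Phi$ is constant on $\Phi$ as a linear functional, and is therefore a normal at $x$. This proves the first inclusion. The second follows from (ii).

(iv) The weak inequality follows from (1). Equality would give $y\in S(x)$ and $\nu(x)\in\partial^{GP}f(y)$, that is, $\pi(y)=\pi(x)$. ∎

For $\alpha=\pi(x)$, we write $S_\alpha=S(x)$. The relations $v\in N_{\operatorname{cl}U_{f(x)}}(x)$ and $y\in\operatorname{cl}U_{f(x)}$ can be tested on rational points of $X$, so they are Borel, with closed sections. By the projection theorem quoted above, $\Omega_0$, $\pi$, $\dim S(x)$ and the relation $y\in\operatorname{ri}S(x)$ are Borel.

## 3 Volume properties of ordered maps

In this section, we isolate the property in Lemma 2 (iv). Let $\mathcal A$ be a bounded Borel subset of a Euclidean space, and fix Borel maps $t:\mathcal A\to\mathbb R$ and $v:\mathcal A\to\mathbb S^{d-1}$. A bounded continuous map $y:\mathcal A\to\mathbb R^d$ is said to be *ordered* if
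$$\langle v(a),y(b)-y(a)\rangle<0\qquad\text{whenever } a\neq b \text{ and } t(b)\le t(a). \tag{2}$$
Positive combinations of ordered maps are ordered. An ordered map is injective, so $\mu_y(E)=|y(E)|$ is a finite Borel measure on $\mathcal A$. Every level set $\{t=s\}$ is $\mu_y$-null, since its image lies in the boundary of $\operatorname{conv}y(\{t\le s\})$.

We begin with a local Brunn-Minkowski inequality. The use of simultaneous cuts by parallel hyperplanes goes back to Hadwiger and Ohmann [9]. The main point here is that the cuts recover the given correspondence between $y_0(a)$ and $y_1(a)$.

**Theorem 3** *Let $y_0,y_1$ be ordered, $\mu$ a finite Borel measure on $\mathcal A$, and $c_0,c_1\ge0$. If $\mu_{y_i}\ge c_i^d\mu$ for $i=0,1$, then*
$$\mu_{y_0+y_1}\ge(c_0+c_1)^d\mu.$$

*Proof* We may assume that $c_0+c_1>0$, so the level sets of $t$ are $\mu$-null. By Lusin's theorem and inner regularity, it suffices to compare total masses when $\mathcal A=\operatorname{supp}\mu$ is compact and $t,v$ are continuous.

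*Step 1: successive cuts.* Given $N$, partition $\mathcal A$, up to a null set, into finitely many Borel sets $E_j$ of positive measure and diameter at most $1/N$. Choose $a_j\in E_j$, numbered so that $t(a_1)\ge t(a_2)\ge\cdots$.

Let $y$ be $y_0$ or $y_1$. Inductively, let $\rho_j$ be a part of $\mu-\rho_1-\dots-\rho_{j-1}$ of mass $\mu(E_j)$ on which $\langle v(a_j),y(\cdot)\rangle$ is largest. Mass at the threshold value is split if necessary. Then $\sum_j\rho_j=\mu$, and there are numbers $\kappa_j$ such that
$$\langle v(a_j),y\rangle\ge\kappa_j\ \text{ on }\operatorname{supp}\rho_j,\qquad \langle v(a_j),y\rangle\le\kappa_j\ \text{ on }\operatorname{supp}\rho_l\quad(l>j). \tag{3}$$
Put $\gamma_N=\sum_j\delta_{a_j}\otimes\rho_j$, where $\delta_a$ is the point mass at $a$.

*Step 2: every weak cluster point $\gamma$ of $(\gamma_N)$ is concentrated on the diagonal.* Both marginals of $\gamma$ are $\mu$. Points of $\operatorname{supp}\gamma$ are limits of points of $\operatorname{supp}\gamma_N$ along the convergent subsequence. Hence (3) gives
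$$\langle v(a),y(b')-y(a')\rangle\le0\quad\text{if } (a,a'),(b,b')\in\operatorname{supp}\gamma\text{ and } t(b)<t(a). \tag{4}$$

Let $G=\{(a,a')\in\operatorname{supp}\gamma\mid t(a)<t(a')\}$, and let $B$ be its second projection. Suppose that $(a,a')\in G$, $(a',a'')\in\operatorname{supp}\gamma$ and $a''\ne a'$. By (4), $\langle v(a'),y(a'')-y(a')\rangle\ge0$. By (2), this forces $t(a'')>t(a')$. Thus every off-diagonal point of $\operatorname{supp}\gamma\cap(B\times\mathcal A)$ belongs to $G$, while $G\subset\mathcal A\times B$.

The off-diagonal part $\gamma'$ of $\gamma$ has equal marginals, say $\rho$. Therefore $B\times\mathcal A$, $G$ and $\mathcal A\times B$ coincide up to $\gamma'$-null sets, and
$$\int_G\big(t(a')-t(a)\big)\,d\gamma'=\int_Bt\,d\rho-\int_Bt\,d\rho=0.$$
So $\gamma(G)=0$. Since the marginals of $\gamma$ are equal, it follows that $t(a)=t(a')$ on $\operatorname{supp}\gamma$.

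Now let $(a,a')\in\operatorname{supp}\gamma$, where $a$ is not a local minimizer of $t$. Choose $b_l'\to a$ with $t(b_l')<t(a)$, and then $b_l$ with $(b_l,b_l')\in\operatorname{supp}\gamma$. Since $t(b_l)=t(b_l')$, (4) gives in the limit $\langle v(a),y(a')-y(a)\rangle\ge0$. By (2), $a'=a$. The local minimizers of $t$ lie in countably many level sets, so they form a $\mu$-null set. This proves Step 2.

*Step 3: addition of the pieces.* Write $\rho_j^i,\kappa_j^i$ for the objects constructed from $y_i$, using the same points $a_j$. Fix $\eta>0$, and put
$$Z_j^i=\{a\in\operatorname{supp}\rho_j^i\mid\|a-a_j\|\le\eta\},\qquad g_j=\min_{i=0,1}\rho_j^i(Z_j^i).$$
By Step 2, $\sum_jg_j\to\mu(\mathcal A)$ as $N\to\infty$. Also $|y_i(Z_j^i)|\ge c_i^dg_j$. If $g_j>0$, the Brunn-Minkowski inequality gives
$$|M_j|\ge(c_0+c_1)^dg_j,\qquad\text{where } M_j=y_0(Z_j^0)+y_1(Z_j^1).$$
For $l>j$, the hyperplane $\langle v(a_j),\cdot\rangle=\kappa_j^0+\kappa_j^1$ separates $M_j$ from $M_l$. Hence the volumes of the sets $M_j$ add. All these sets lie in a neighborhood of the compact set $(y_0+y_1)(\mathcal A)$ whose radius is independent of $N$ and tends to $0$ with $\eta$. Let $N\to\infty$, and then $\eta\to0$. ∎

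Next, we prove a local form of Minkowski's theorem on mixed volumes.

**Theorem 4** *Let $y_0,\dots,y_k$ be ordered, and put $y_\lambda=\sum_i\lambda_iy_i$. For every Borel set $E\subset\mathcal A$, the function $\lambda\mapsto|y_\lambda(E)|$ on $(0,\infty)^{k+1}$ is a homogeneous polynomial of degree $d$, possibly zero.*

*Proof* These polynomials form a finite-dimensional space, which is closed in the topology of pointwise convergence. So it suffices to approximate the function by such polynomials on an arbitrary finite set of parameters $\lambda$. By Lusin's theorem, we may assume that $\mathcal A$ is compact and $t,v$ are continuous.

Put $s_0=\min t$ and
$$D_i(s)=\operatorname{conv}y_i(\{t\le\max(s,s_0)\}),\qquad D_\lambda(s)=\sum_i\lambda_iD_i(s).$$
These compact convex sets increase with $s$, so they are continuous in the Hausdorff metric outside a countable set $J\subset\mathbb R$. We include $s_0$ in $J$. Since level sets of $t$ are null, we may further assume that $E$ is compact and $t(E)\cap J=\emptyset$. By (2),
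$$y_\lambda(a)\ \text{ is the only maximizer of }\langle v(a),\cdot\rangle\text{ on }D_\lambda(t(a)). \tag{5}$$

Let $h_i(s,\cdot)$ be the support function of $D_i(s)$. Take smooth probability densities $\phi_\varepsilon$ on $\mathbb R$ and $\psi_\varepsilon$ on $SO(d)$ whose supports shrink to the neutral elements. Define
$$h_i^\varepsilon(s,u)=\iint h_i(s-r,Ou)\,\phi_\varepsilon(r)\psi_\varepsilon(O)\,dr\,dO+\varepsilon e^s\|u\|,\qquad h_\lambda^\varepsilon=\sum_i\lambda_ih_i^\varepsilon.$$
Then $h_\lambda^\varepsilon$ is smooth for $u\ne0$, with $\partial_sh_\lambda^\varepsilon>0$. It is the support function of a body $D^\varepsilon_\lambda(s)$ which has a ball as a summand. Moreover $D^\varepsilon_\lambda(s')\to D_\lambda(s)$ as $\varepsilon\to0$ and $s'\to s\notin J$.

The map $Y_\lambda^\varepsilon=\nabla_uh^\varepsilon_\lambda$ is injective on $\mathbb R\times\mathbb S^{d-1}$, because the bodies are strictly nested and have unique unit normals. Its derivative in $u$ takes values in $u^\perp$, and $\langle\partial_sY^\varepsilon_\lambda,u\rangle=\partial_sh_\lambda^\varepsilon$. Let $W_\delta$ be the open $\delta$-neighborhood of $(t,v)(E)$ in $\mathbb R\times\mathbb S^{d-1}$. By the area formula,
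$$|Y_\lambda^\varepsilon(W_\delta)|=\int_{W_\delta}\partial_sh_\lambda^\varepsilon\,\det\big(\nabla_u^2h_\lambda^\varepsilon|_{u^\perp}\big)\,ds\,du.$$
This is a homogeneous polynomial of degree $d$ in $\lambda$. For $d=1$, the determinant is $1$. It remains to prove that, for each fixed $\lambda$, this volume approaches $|y_\lambda(E)|$ when first $\varepsilon\to0$ and then $\delta\to0$.

Suppose that $\varepsilon_l\to0$ and $(s_l,u_l)\to(t(a),v(a))$ with $a\in E$. Then $Y_\lambda^{\varepsilon_l}(s_l,u_l)\to y_\lambda(a)$ by (5). By compactness, $Y_\lambda^\varepsilon(W_\delta)$ lies in any prescribed neighborhood of $y_\lambda(E)$ when $\delta$ and $\varepsilon$ are small. This gives the upper estimate.

For the lower estimate, fix a countable dense set $T\subset\mathbb R\setminus J$. Almost every point $y=y_\lambda(a)$ of $y_\lambda(E)$ has two properties. It lies on the boundary of no $D_\lambda(s)$ with $s\in T$, and, by Lemma 1, $v(a)$ is the only unit normal of $D_\lambda(t(a))$ at $y$.

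Let $s'<t(a)<s''$ with $s',s''\in T$. Then $y\notin D_\lambda(s')$ by (2), and $y$ is an interior point of $D_\lambda(s'')$. Both relations persist for $D_\lambda^\varepsilon$ when $\varepsilon$ is small. Hence $y=Y_\lambda^\varepsilon(s_\varepsilon,u_\varepsilon)$ with $s_\varepsilon\to t(a)$. Every cluster point of $u_\varepsilon$ is a normal of $D_\lambda(t(a))$ at $y$, so $u_\varepsilon\to v(a)$. Thus $y\in Y_\lambda^\varepsilon(W_\delta)$ for small $\varepsilon$. Fatou's lemma yields
$$\liminf_{\varepsilon\to0}|Y_\lambda^\varepsilon(W_\delta)|\ge|y_\lambda(E)|$$
for every $\delta>0$. ∎

## 4 Structure of the maximal solution sets

We now state the main theorem.

**Theorem 5** *Let $X\subset\mathbb R^n$ be open and convex, and let $f:X\to\mathbb R$ be usc and quasiconvex. Then the following statements hold:*

(i) *Almost every $x\in\Omega$ belongs to $\Omega_0$ and satisfies $x\in\operatorname{ri}S(x)$.*

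(ii) *There are a finite measure $\sigma$ on $\pi(\Omega_0)$ and polynomials $P_\alpha$ on the affine hulls of the sets $S_\alpha$ such that, for every Borel set $B\subset\Omega$,*
$$|B|=\int\left(\int_{B\cap S_\alpha}P_\alpha\,d\mathcal H^{\dim S_\alpha}\right)d\sigma(\alpha).$$
*For $\sigma$-almost every $\alpha$, with $d=n-\dim S_\alpha$, the polynomial $P_\alpha$ has degree at most $d$, it is positive on $\operatorname{ri}S_\alpha$, and $P_\alpha^{1/d}$ is concave on $S_\alpha$.*

*Proof* We use a countable family of charts. A chart consists of

- a splitting $\mathbb R^n=\mathbb R^k\times\mathbb R^d$ of the coordinates, with $k,d\geq1$ and first projection $p$,
- a $k$-dimensional polytope $Z\subset\mathbb R^k$ with rational vertices, together with a fixed point $z^*\in\operatorname{int}Z$,
- a positive integer $r$.

Let $\mathcal A$ be the set of affine maps $a:\mathbb R^k\to\mathbb R^d$ of norm at most $r$ such that
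$$x_a:=(z^*,a(z^*))\in\Omega_0,\qquad\dim S(x_a)=k,\qquad (z,a(z))\in\operatorname{ri}S(x_a)\ \text{ for all }z\in Z.$$
The last condition can be tested at the vertices, so $\mathcal A$ is Borel. The affine hull of $S(x_a)$ is the graph of $a$. Hence $\iota(a)=\pi(x_a)$ is injective. Every maximal solution set of positive dimension occurs in some chart.

Put $t(a)=f(x_a)$. Since $\nu(x_a)$ is orthogonal to the graph of $a$, its $\mathbb R^d$-component is nonzero. Let $v(a)$ be that component, normalized. For $z\in\mathbb R^k$, define
$$e_z(a)=a(z),\qquad \mathcal A_z=\{a\in\mathcal A\mid (z,a(z))\in\pi^{-1}(\iota(a))\},\qquad\mu_z(E)=|e_z(E\cap\mathcal A_z)|.$$
By Lemma 2 (iii), $\mathcal A_z=\mathcal A$ for $z\in Z$. By Lemma 2 (iv), $e_z$ is ordered on $\mathcal A_z$. Here the invariance of $\partial^{GP}f$ is essential: the same maps $t$ and $v$ serve for all $z$. Write $\mu=\mu_{z^*}$.

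*Step 1: $\mu_z\ll\mu$ for every $z\in\mathbb R^k$.* Write $z^*=\theta z+(1-\theta)z'$ with $z'\in Z$ and $0<\theta<1$. On $\mathcal A_z$, apply Theorem 3 to the maps $\theta e_z$ and $(1-\theta)e_{z'}$, the measure $\mu_z$, and the constants $\theta$ and $0$. We obtain $\mu\ge\theta^d\mu_z$.

*Step 2: proof of* (i). Consider the Borel set
$$N=\{(z,a)\mid a\in\mathcal A_z,\ (z,a(z))\notin\operatorname{ri}S(x_a)\}.$$
For fixed $a$, its section lies in the boundary of the convex set $p(S(x_a))$, and is null. By Fubini's theorem, for almost every $z$ the section $\{a\mid(z,a)\in N\}$ is $\mu$-null. By Step 1, it is also $\mu_z$-null. Thus almost every slice of the Borel set $\{(z,a(z))\mid(z,a)\in N\}$ is null, and this set is null in $\mathbb R^n$. As the chart varies, these sets cover $\{x\in\Omega_0\mid x\notin\operatorname{ri}S(x)\}$. Together with Lemma 2, this proves (i).

*Step 3: densities in a chart.* The map $z\mapsto e_z$ is affine. By Theorem 4, for each Borel set $E$, the function $z\mapsto\mu_z(E)$ is a polynomial of degree at most $d$ in the interior of every $k$-simplex in $Z$, and hence on $\operatorname{int}Z$.

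Choose interpolation nodes $\zeta_l\in\operatorname{int}Z$ for polynomials of degree at most $d$, with Lagrange basis $L_l$. Using Step 1, put
$$P(a,z)=\sum_lL_l(z)\frac{d\mu_{\zeta_l}}{d\mu}(a).$$
Then $d\mu_z=P(\cdot,z)\,d\mu$ for every $z\in\operatorname{int}Z$. In particular, for $\mu$-almost every $a$, we have $P(a,z^*)=1$ and $P(a,\cdot)\ge0$ on $\operatorname{int}Z$.

Let $z,z'\in\operatorname{int}Z$ and $c,c'\ge0$ be rational. Apply Theorem 3 to $e_z/2$ and $e_{z'}/2$ on the set where $P(a,z)\ge c^d$ and $P(a,z')\ge c'^d$. Almost everywhere on this set,
$$P\Big(a,\frac{z+z'}2\Big)\ge\Big(\frac{c+c'}2\Big)^d.$$
By countability and continuity, $P(a,\cdot)^{1/d}$ is concave on $\operatorname{int}Z$ for almost every $a$. It is positive there, since $P(a,z^*)=1$.

*Step 4: proof of* (ii). Let $w$ be a Gaussian density, and let $\sigma$ be the image under $\pi$ of the measure $w\,dx$ on $\Omega_0$. Disintegrate this measure and divide the conditional measures by $w$. We obtain nonzero locally finite measures $m_\alpha$, concentrated on $\pi^{-1}(\alpha)$, with $|B|=\int m_\alpha(B)\,d\sigma(\alpha)$ for Borel sets $B\subset\Omega$. By (i), almost every $m_\alpha$ is concentrated on $\operatorname{ri}S_\alpha$. If $S_\alpha$ is a point, there is nothing more to prove.

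In a chart, take Borel sets $E\subset\mathcal A$ and $V\subset\operatorname{int}Z$. Computing the volume of $\{(z,a(z))\mid z\in V,\ a\in E\}$ in two ways, we find
$$\int_{\iota(E)}m_\alpha(p^{-1}(V))\,d\sigma(\alpha)=\int_E\int_VP(a,z)\,dz\,d\mu(a).$$
The choice $V=\operatorname{int}Z$ shows that the image of $\mu$ under $\iota$ has a density $c(\alpha)$ with respect to $\sigma$. Let $V$ run through the rational boxes in $\operatorname{int}Z$. It follows that, for $\sigma$-almost every $\alpha=\iota(a)$, the image of $m_\alpha$ under $p$ has density $c(\alpha)P(a,\cdot)$ on $\operatorname{int}Z$.

For almost every $\alpha$, this holds in all charts in which $S_\alpha$ occurs. Fix a splitting for which $S_\alpha$ is a graph, and exhaust $p(\operatorname{ri}S_\alpha)$ by an increasing sequence of rational polytopes. The resulting polynomials agree on open sets, so they are all the same. This polynomial is nonzero because $m_\alpha\neq0$. It therefore has the properties obtained in Step 3. Since $p$ has constant Jacobian on $S_\alpha$, (ii) follows. ∎

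The proof of Theorem 1 (ii) in [23] extends a segment of solutions slightly beyond $x_0$. Theorem 5 tells how far this can be done, with a bound independent of $f$.

**Corollary 1** *In Theorem 5, assume that $|\Omega|<\infty$. Let $\xi:\Omega_0\to X$ be a Borel map, constant on the fibers of $\pi$, with $\xi(x)\in S(x)$. Then, for every $\varepsilon>0$,*
$$\big|\{x\in\Omega_0\mid x+\varepsilon(x-\xi(x))\in S(x)\}\big|\ge(1+\varepsilon)^{-n}|\Omega|.$$

*Proof* Put $\theta=(1+\varepsilon)^{-1}$. Up to the relative boundary, the set in question meets $S_\alpha$ in $\theta S_\alpha+(1-\theta)\xi$. By concavity, $P_\alpha(\theta y+(1-\theta)\xi)\ge\theta^dP_\alpha(y)$, and the homothety has Jacobian $\theta^{n-d}$. Integrate with respect to $\sigma$. ∎

The following example shows that Theorem 5 (ii) is sharp.

*Example 1* Let $Z\subset\mathbb R^k$ be open and convex, and let $\ell>0$ be affine on $Z$. Let $M(z)$ be a positive definite symmetric matrix of order $d-1$ which depends affinely on $z\in Z$. On $X=Z\times\mathbb R^{d-1}\times\mathbb R$, define
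$$f(z,y,r)=\frac{\frac12\langle M(z)^{-1}y,y\rangle-r}{\ell(z)}.$$
The numerator is the maximum over $q$ of the affine functions $\langle q,y\rangle-\frac12\langle M(z)q,q\rangle-r$. Hence $f$ is quasiconvex. It has no critical points, and its maximal solution sets are
$$\Big\{\big(z,\ M(z)q,\ \tfrac12\langle M(z)q,q\rangle-t\ell(z)\big)\ \Big|\ z\in Z\Big\},\qquad (q,t)\in\mathbb R^{d-1}\times\mathbb R.$$
The Jacobian in the variables $(z,q,t)$ shows that the densities are proportional to $\ell(z)\det M(z)$.

Diagonal matrices give every product of $d$ positive affine functions. The product $\ell^d$, with $\ell$ nonconstant, shows that neither the degree nor the exponent $1/d$ can be improved. A positive quadratic polynomial on an interval has a concave square root only if its roots are real. So for $n\le3$, every polynomial permitted by Theorem 5 (ii) occurs.

## 5 Strict optimality conditions for almost all programs

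In this section, we apply Theorem 5 to a conjugate function. We first prove a second-order lemma. For a single convex body and its surface measure, the corresponding fact is due to McMullen [17].

**Lemma 3** *Let $f:X\to\mathbb R$ be usc and essentially quasiconvex. For almost every $x\in\Omega$, the set $U_{f(x)}$ contains an open ball which has $x$ on its boundary.*

*Proof* The set of minimizers is convex, so it suffices to work in a closed ball $V\subset\Omega$. For small $r>0$, let $V_r$ be the concentric closed ball whose radius is smaller by $r$. For $c\in V_r$, let $t(c)$ be the maximum of $f$ on the closed ball with center $c$ and radius $r$. It is attained on the boundary sphere, and we call such maximizers *contact points*.

By (1), the open ball lies in $U_{t(c)}$. So a contact point $c+rv$ has the required property, and $v\in\partial^{GP}f(c+rv)$. Choose a Borel selection $c+rv(c)$ of contact points, and a compact set $B\subset V_r$ on which $t$ and $v$ are continuous.

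Take a finite $\varepsilon$-net $c_1,c_2,\dots$ in $B$, with $t(c_1)\ge t(c_2)\ge\cdots$. Let $Q_j$ consist of those $c\in B$ for which $j$ is the first index with $\langle v(c_j),c-c_j\rangle\ge-\varepsilon$. These sets partition $B$. The function $\langle v(c_j),\cdot-c_j\rangle$ is at least $r-\varepsilon$ on $Q_j+rv(c_j)$, and less than $r-\varepsilon$ on $Q_l+rv(c_l)$ for $l>j$. Hence the translates are disjoint, and their union has volume $|B|$.

The index assigned to $c$ is not later than that of a net point within distance $\varepsilon$ of $c$. Therefore, as $\varepsilon\to0$, the unions accumulate in the compact set
$$T=\{c+rv(c')\mid c,c'\in B,\ t(c')\ge t(c),\ \langle v(c'),c-c'\rangle\ge0\}\subset V.$$
Thus $|T|\ge|B|$. Since $v(c')\in\partial^{GP}f(c'+rv(c'))$, each point of $T$ satisfies $f(c+rv(c'))\ge t(c')\ge t(c)$, and is a contact point. By Lusin's theorem and the choice of $r$, we can make $|B|$ arbitrarily close to $|V|$. ∎

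In the next proof, $-\tau$ is the quasiconjugate of Thach [25]. The passage from relative boundaries to nondegeneracy by polarity follows the convex case in [7, 20].

**Lemma 4** *Let $\varphi:\mathbb R^N\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and quasiconvex, and assume that*
$$\varphi(y)<\varphi(x)<\infty\quad\Longrightarrow\quad\varphi<\varphi(x)\ \text{ on }[y,x). \tag{6}$$
*Then almost every hyperplane $H$ has the following property. Let $x$ minimize $\varphi$ on $H$, with $\inf\varphi<\varphi(x)<\infty$, and put $K=\{\varphi\le\varphi(x)\}$. Then $H$ has a normal $p\in\operatorname{ri}N_K(x)$ such that, for some $c>0$,*
$$\langle p,y-x\rangle\le-c\|y-x\|^2\qquad\text{for all }y\in K\text{ near }x.$$

*Proof* For each rational $q>\inf\varphi$, fix a point $o_q$ with $\varphi(o_q)\le q$. Given $x$, choose such a $q<\varphi(x)$, and a closed ball of integer radius about $o_q$ with $x$ in its interior. Redefine $\varphi$ as $\infty$ outside this ball. The conclusion is local, and there are countably many choices. So we may assume that $q$ is fixed, $\varphi(0)\le q<\varphi(x)$, and $\varphi$ has bounded domain.

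Put $\tau(p)=\inf\{\varphi(y)\mid\langle p,y\rangle\ge1\}$. For $t\ge q$, compactness gives
$$\{\tau>t\}=\Big\{p\ \Big|\ \max_{\varphi(y)\le t}\langle p,y\rangle<1\Big\}.$$
Hence $g=e^{-\tau}$ is usc and quasiconvex on the open convex set $\{\tau>q\}$, and its minimum is $g(0)=0$.

Suppose that $q<t=\tau(p)<\infty$. Then $\langle p,\cdot\rangle<1$ on $\{\varphi<t\}$, and by (6) this set is dense in $\{\varphi\le t\}$. So $g(\theta p)<g(p)$ for $0<\theta<1$. Thus $g$ is essentially quasiconvex.

The hyperplane $H$ misses the convex set $\{\varphi<\varphi(x)\}$, which contains $0$. Hence $H=\{\langle p,\cdot\rangle=1\}$ with $\tau(p)=\varphi(x)$. The closure of $\{g<g(p)\}$ is the polar set $K^\circ$, and $x$ is an outer normal of $K^\circ$ at $p$. Discarding a null set of vectors $p$, we may apply Theorem 5 (i) and Lemma 3 to $g$ at $p$. The former gives
$$p\in\operatorname{ri}\{p'\in K^\circ\mid\langle p',x\rangle=1\}=\operatorname{ri}\{p'\in N_K(x)\mid\langle p',x\rangle=1\},$$
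so $p\in\operatorname{ri}N_K(x)$.

By Lemma 3, $K^\circ$ contains a ball of some radius $\rho>0$ with center $p-\rho\hat x$, where $\hat x=x/\|x\|$. For $y\in K$, write $y=sx+y'$ with $y'\perp x$. Since $K$ is bounded, there is $c'>0$ such that
$$1-\langle p,y\rangle\ge\rho\big(\|y\|-\langle\hat x,y\rangle\big)\ge c'\|y'\|^2.$$
Also $1-s=(1-\langle p,y\rangle)+\langle p,y'\rangle$. Using boundedness once more, we see that $\|y-x\|^2$ is at most a constant multiple of $1-\langle p,y\rangle=-\langle p,y-x\rangle$. ∎

**Theorem 6** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and essentially quasiconvex, and let $C\subset\mathbb R^m$ be nonempty, closed and convex. Then almost every $(A,b)\in\mathbb R^{m\times n}\times\mathbb R^m$ has the following property. If $\bar x$ solves $(P)$ for $F=\{x\mid Ax-b\in C\}$ and $f(\bar x)>\inf_{\mathbb R^n}f$, then:*

(i) *$S=\{\bar x\}$.*

(ii) *Up to a positive factor, there is exactly one $\lambda\in N_C(A\bar x-b)$ with $-A^T\lambda\in\partial^{GP}f(\bar x)$. It satisfies*
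$$\lambda\in\operatorname{ri}N_C(A\bar x-b),\qquad -A^T\lambda\in\operatorname{ri}\partial^{GP}f(\bar x).$$

(iii) *For some $c>0$, we have $\operatorname{dist}(x,K_{f(\bar x)})\ge c\|x-\bar x\|^2$ for all $x\in F$ near $\bar x$.*

*Proof* Let $\varphi(x,y)=f(x)$ on $D=\mathbb R^n\times C$, and $\varphi=\infty$ elsewhere in $\mathbb R^{n+m}$. By (1), $\varphi$ and its restrictions to affine subspaces satisfy the assumptions of Lemma 4. For an affine subspace $L$, let $L^\perp$ be the orthogonal complement of its direction space. We prove the following claim by induction on $j$.

*Claim.* For almost every system of $j$ affine equations, its solution space $L$ has the following property. If $\bar w$ minimizes $\varphi$ on $L$, $\inf\varphi<\varphi(\bar w)<\infty$, and $K=\{\varphi\le\varphi(\bar w)\}$, then for some $c>0$,
$$L^\perp\cap\operatorname{ri}N_K(\bar w)\ne\emptyset,\qquad\operatorname{dist}(w,K)\ge c\|w-\bar w\|^2\ \text{ for }w\in L\text{ near }\bar w. \tag{7}$$

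By convexity, (7) implies that $\bar w$ is the only minimizer on $L$. By the facts recalled in Section 2, the systems for which the claim fails form the projection of a Borel set, so Fubini's theorem is applicable. The case $j=0$ is vacuous.

Let $M$ be the solution space of the first $j-1$ equations. We may assume that the claim holds for $M$. We may also assume that $M$ meets $\operatorname{ri}D$ whenever it meets $D$. Indeed, this is true unless the right-hand side lies on the boundary of the corresponding linear image of $D$.

There is at most one minimizer of $\varphi$ on $M$ with value in $(\inf\varphi,\infty)$, and almost every choice of the last equation excludes it. Hence $\bar w$ does not minimize $\varphi$ on $M$. For almost every choice of the last equation, Lemma 4 applied in $M$ gives $p\in L^\perp\cap\operatorname{ri}N_{K\cap M}(\bar w)$ with
$$\langle p,w'-\bar w\rangle\le-c\|w'-\bar w\|^2\qquad\text{for }w'\in K\cap M\text{ near }\bar w. \tag{8}$$

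The space $M$ contains a point with value less than $\varphi(\bar w)$, and a point of $\operatorname{ri}D$. Since $f$ is continuous, the segment between them meets $\operatorname{ri}K$. Therefore [21, Corollaries 23.8.1 and 6.6.2] give
$$\operatorname{ri}N_{K\cap M}(\bar w)=\operatorname{ri}N_K(\bar w)+M^\perp.$$
As $M^\perp\subset L^\perp$, the first part of (7) follows.

Let $w\in L$ be near $\bar w$, and let $w'$ be its projection onto $K\cap M$. By (8), $c\|w'-\bar w\|^2\le\|p\|\,\|w-w'\|$. Hence $\|w-\bar w\|^2$ is at most a constant multiple of $\operatorname{dist}(w,K\cap M)$. Since $M$ meets $\operatorname{ri}K$, this distance is at most a constant multiple of $\operatorname{dist}(w,K)$ on bounded subsets of $M$, see [2]. The claim is proved.

Now take $j=m$, and write the system as $Q_1x+Q_2y=\beta$. Fix an invertible $Q_2$ for which the claim holds for almost every $(Q_1,\beta)$. After a linear change of parameters, it holds for $L=\{(x,y)\mid y=Ax-b\}$ and almost every $(A,b)$. Here
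$$\bar w=(\bar x,A\bar x-b),\qquad K=K_{f(\bar x)}\times C,\qquad L^\perp=\{(-A^T\lambda,\lambda)\mid\lambda\in\mathbb R^m\}.$$
The normal cone of $K_{f(\bar x)}$ at $\bar x$ is pointed and nontrivial, so its relative interior is $\operatorname{ri}\partial^{GP}f(\bar x)$ by (1). Thus (7) gives (i), (iii), and a multiplier with the two relative interior properties in (ii).

Finally, for any multiplier $\lambda$ as in (ii), the vector $-\lambda$ is a nonzero normal of $AK_{f(\bar x)}-C$ at $b$. For fixed $A$, the sets $AK_t-C$ are totally ordered by inclusion. Lemma 1 and Fubini's theorem give uniqueness up to a positive factor for almost every $(A,b)$. ∎

## 6 Comparisons

We first recover the convex results, which were not used in the proofs above.

**Corollary 2** *Theorem 2 follows from Theorem 5.*

*Proof* For (i), let $f$ be the gauge of the body with respect to an interior point. At a boundary point $x\in\Omega_0$, the only proper exposed face containing $x$ is $S(x)$. The exceptional set in Theorem 5 (i) is a null cone, so its trace on the boundary is $\mathcal H^{n-1}$-null.

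For (ii), put $f(x,r)=g(x)-r$ on $\mathbb R^{n+1}$. The map $(x,r)\mapsto(x,f(x,r))$ preserves Lebesgue measure. It sends the maximal solution sets affinely onto the sets $\{y\mid\nabla g(x)\in\partial g(y)\}\times\{t\}$. The assertion follows from Theorem 5 (ii) and the uniqueness of disintegration. ∎

In the other direction, Theorem 5 cannot be obtained by applying Theorem 2 to each level surface and integrating. Katok's example, as presented by Milnor [19], can be made quasiconvex.

*Example 2* For $1/3<y<2/3$, let $G(y,\cdot)$ be the distribution function on $[0,1]$ of a number whose binary digits are independent and equal $0$ with probability $y$. Put $G(y,t)=t$ for $t\notin[0,1]$. For $t\in[0,1)$, the function $G(\cdot,t)$ is a sum of monomials $y^i(1-y)^{j-i}$, with at most one for each $j\ge1$. Hence $|\partial_y^2G|\le c:=\sum_jj^2(2/3)^{j-2}$.

Define $f$ on $(1/3,2/3)\times\mathbb R$ by $G(y,f(y,r))=r+cy^2$. It is continuous and strictly increasing in $r$, and the sets $K_t=\{r\le G(y,t)-cy^2\}$ are convex. By the law of large numbers, for almost every $(y,r)$ with $0<f<1$, the digit $0$ has frequency $y$ in $f(y,r)$. This set of full measure in $\{0<f<1\}$ meets each level curve in at most one point.

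Next, we return to the lengths of subgradients discussed in [23, Section 5]. Ivanov [10] proved that, for a continuously differentiable quasiconvex objective, either the gradient vanishes on the solution set or its direction is constant there. Suppose that $\nabla f(y)=\nu/\ell(y)$ on $S$, with $\nu$ a unit vector and $\ell>0$. Then
$$f(y+\varepsilon\ell(y)\nu)=f(y)+\varepsilon+o(\varepsilon).$$
Apply quasiconvexity to two points of this form. Positive $\varepsilon$ shows that $\ell$ is concave, and negative $\varepsilon$ shows that it is convex. So the reciprocal of the length of the gradient is affine on $S$, whereas for convex objectives it is constant [14]. This is the factor $\ell$ in Example 1, and the other factor comes from the curvature of the level surfaces. Theorem 5 shows that their product keeps a meaning, and remains a polynomial, without any differentiability.

Polynomiality of total integrals under levelwise Minkowski addition was proved in [3, 18]. Theorem 4 is local, since it holds for each Borel set of parameters. Theorem 3 is an analogue of McCann's displacement convexity [16], with (2) in place of cyclic monotonicity. A map equivalent to $\pi$ was studied by Bogachev and Kolesnikov [4] as a transport between absolutely continuous measures. In their setting it is injective on a set of full measure, while Theorem 5 concerns its fibers of positive dimension.

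Finally, generic optimality conditions are known for smooth programs [22], conic linear programs [20], linear perturbations of convex functions [7], and semialgebraic programs [6]. Generic uniqueness under one budget constraint is due to Mas-Colell and Neuefeind [15]. Theorem 6 requires neither convexity, smoothness nor semialgebraicity of the objective. Linear perturbations do not preserve quasiconvexity, so we perturb the constraint map instead. For this reason, Theorem 6 does not contain results in which the constraint map is kept fixed.

## 7 Conclusion

We have described the maximal solution sets of a usc quasiconvex function, outside the levels which contain local minimizers. Almost every point lies in the relative interior of its maximal solution set. In codimension $d$, almost every conditional density is a polynomial of degree at most $d$ with a concave $d$-th root. For continuous essentially quasiconvex objectives and almost all affine constraint maps, we obtained uniqueness, strict complementarity and quadratic separation at every solution which is not an unconstrained minimizer.

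The description of the possible densities is complete for $n\le3$. For $n\ge4$, we have not decided whether every density has the form $\ell\det M$ of Example 1.

## References

1. Ambrosio, L., Kirchheim, B., Pratelli, A.: Existence of optimal transport maps for crystalline norms. Duke Math. J. 125, 207–241 (2004)
2. Bauschke, H. H., Borwein, J. M., Li, W.: Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. Math. Program. 86, 135–160 (1999)
3. Bobkov, S. G., Colesanti, A., Fragalà, I.: Quermassintegrals of quasi-concave functions and generalized Prékopa-Leindler inequalities. Manuscripta Math. 143, 131–169 (2014)
4. Bogachev, V. I., Kolesnikov, A. V.: Mass transport generated by a flow of Gauss maps. J. Funct. Anal. 256, 940–957 (2009)
5. Caravenna, L., Daneri, S.: The disintegration of the Lebesgue measure on the faces of a convex function. J. Funct. Anal. 258, 3604–3661 (2010)
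6. Drusvyatskiy, D., Ioffe, A. D., Lewis, A. S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513–534 (2016)
7. Drusvyatskiy, D., Lewis, A. S.: Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. 139, 2519–2527 (2011)
8. Greenberg, H. J., Pierskalla, W. P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. 15, 437–448 (1973)
9. Hadwiger, H., Ohmann, D.: Brunn-Minkowskischer Satz und Isoperimetrie. Math. Z. 66, 1–8 (1956)
10. Ivanov, V. I.: Characterizations of solution sets of differentiable quasiconvex programming problems. J. Optim. Theory Appl. 181, 144–162 (2019)
11. Kechris, A. S.: Classical Descriptive Set Theory. Springer, New York (1995)
12. Larman, D. G.: A compact set of disjoint line segments in $E^3$ whose end set has positive measure. Mathematika 18, 112–125 (1971)
13. Larman, D. G.: On a conjecture of Klee and Martin for convex bodies. Proc. London Math. Soc. (3) 23, 668–682 (1971)
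14. Mangasarian, O. L.: A simple characterization of solution sets of convex programs. Oper. Res. Lett. 7, 21–26 (1988)
15. Mas-Colell, A., Neuefeind, W.: Some generic properties of aggregate excess demand and an application. Econometrica 45, 591–599 (1977)
16. McCann, R. J.: A convexity principle for interacting gases. Adv. Math. 128, 153–179 (1997)
17. McMullen, P.: On the inner parallel body of a convex body. Israel J. Math. 19, 217–219 (1974)
18. Milman, V., Rotem, L.: Mixed integrals and related inequalities. J. Funct. Anal. 264, 570–604 (2013)
19. Milnor, J.: Fubini foiled: Katok's paradoxical example in measure theory. Math. Intelligencer 19(2), 30–32 (1997)
20. Pataki, G., Tunçel, L.: On the generic properties of convex optimization problems in conic form. Math. Program. 89, 449–457 (2001)
21. Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton (1970)
22. Spingarn, J. E., Rockafellar, R. T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 425–430 (1979)
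23. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential. J. Global Optim. 62, 431–441 (2015)
24. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for non-essentially quasiconvex programming. Optim. Lett. 11, 1699–1712 (2017)
25. Thach, P. T.: Quasiconjugates of functions, duality relationship between quasiconvex minimization under a reverse convex constraint and quasiconvex maximization under a convex constraint, and applications. J. Math. Anal. Appl. 159, 299–322 (1991)
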